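# Minimax regret of borrowing strength across heterogeneous subpopulations in a high-dimensional Gaussian model

Claude

*Autonomous unpublished manuscript*

When the effects of $p$ covariates are estimated in each of $G$ subpopulations, one must decide how to pool them. Fused and group penalties fix the form of pooling in advance. We ask what it costs to learn the best form from the data. We observe a $p\times G$ matrix of bounded effects with independent standard normal errors. The benchmark is the best estimator, chosen with knowledge of the true effects, among all estimators that share the permutation symmetries of the fused group Lasso. For a fixed bound on the effects and $G\le p$, we determine the logarithm of the minimax total regret up to constant factors, and with its exact constant in three ranges of $G$. For $\sqrt{\log p/\log\log p}\ll G\ll\log p$, the regret is $\exp\{(2\pi/\sqrt3+o(1))\sqrt{\log p/\log\log p}\}$. There is also a sharp threshold. If $\log G\sim\tau\sqrt{2\log p\log\log p}$, the regret per covariate tends to zero for $\tau<1$ and stays bounded away from zero for $\tau>1$. For $\log G=o(\sqrt{\log p})$, we further construct exact tests of homogeneity and significance whose expected number of true discoveries is within $p^{1/2+o(1)}$ of that of the best symmetric test of the same exact size. The procedures are not shown to run in polynomial time.

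---

Cell line panels such as the Cancer Cell Line Encyclopedia [1] relate thousands of genes to drug response in a few dozen tumor types. Some genes act alike in every type, some act in only a few, and many do not act at all. Kim, Lee and Park [2] fit such data with a fused group Lasso, debias the fit, and apply chi-squared tests of homogeneity and significance to each gene. Both the penalty and the test statistic express a guess about the form that heterogeneity takes. With thousands of genes, that form could be learned instead. How many genes does this require, and how does the answer depend on the number of subpopulations?

We study the question in the Gaussian model that standardized debiased estimates approximate:

$$
Y_{jg}=\theta_{jg}+\varepsilon_{jg},\qquad |\theta_{jg}|\le A,\qquad 1\le j\le p,\quad 1\le g\le G, \tag{1}
$$

where the errors are independent $N(0,1)$ variables and the effects are nonrandom. The penalty of [2] suggests a benchmark. It is unchanged when covariates are permuted, and also when subpopulations are permuted *separately for each covariate*. The same holds for nonconvex fusion penalties, sparse group penalties and their adaptive versions. We compete with all estimators that respect this symmetry.

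Benchmarks of this kind go back to Robbins [3]; see also [4, 5]. For a vector of scalar means, the total regret is polylogarithmic [6–8], and so is the gap between the separable and permutation-invariant oracles [9]. Applying these results to each covariate gives regret $p\,(\log G)^{O(1)}$, with no gain from having many covariates. Multivariate empirical Bayes methods [10, 11] do share information across covariates, but their bounds contain constants and powers of $\log p$ that grow with $G$. Other work learns the pattern of sharing through Gaussian or Gaussian mixture priors [12, 13], or analyzes the fusion penalty itself [14]. To our knowledge, the minimax regret for growing $G$ has not been determined, and no $o(p)$ bound was available even for $G=(\log p)^2$.

We show that the symmetry removes the exponential dependence on $G$. For fixed $A$, the total regret over all $pG$ entries is $p^{o(1)}$ whenever $\log G=o(\sqrt{\log p\log\log p})$. Matching lower bounds show that the regret is governed by two counts. One is a number of integer partitions. The other is the number of effect distributions that can be told apart from $G$ observations.

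Several ingredients come from earlier work. Integer partitions are known to control the approximation of symmetric functions [15], and entropy bounds by moment matching are classical [16, 17]. The passage from Hellinger distance to regret follows the plan of [6, 10], and perturbing a prior to obtain lower bounds follows [7]. The noise-splitting argument in Lemma 3 is adapted from [9], and the permanent bound in Lemma 4 is from [18]. The new parts are the entropy bounds for exchangeable mixtures of growing dimension, the matching lower bounds, and the resulting phase diagram.

Section "Method and theory" states the results, Section "Implementation" discusses computation, and Section "Conclusion" lists what remains open. All proofs are in the Supplementary material.

## Method and theory

Let $\phi$ be the standard normal density in any dimension, and let $H^2(f,\tilde f)=\int(\sqrt f-\sqrt{\tilde f})^2$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if the ratio stays between positive constants. The constants $c,C$ are absolute, except in statements with $A$ fixed, where they may depend on $A$. We assume $A\ge1$ and $p\ge2$, and put

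$$
L=\log p,\qquad N=\frac{2\log p}{\log\log p},\qquad \Psi(G)=\frac{(\log G)^2}{\log\log(3G)} .
$$

The quantity $N$ is used only for large $p$.

### Setting and problem

Let $Y_j$ and $\theta_j$ be the rows of $Y$ and $\Theta$. Let $\mathcal W$ be the group generated by permutations of the rows and permutations of the entries within any one row. An estimator is *equivariant* if $\hat\Theta(wY)=w\hat\Theta(Y)$ for all $w\in\mathcal W$. In model (1), the fused group Lasso

$$
\arg\min_B\ \tfrac12\|Y-B\|_F^2+\lambda_1\sum_j\|B_j\|_2+\lambda_2\sum_j\sum_{g<g'}|B_{jg}-B_{jg'}| \tag{2}
$$

is equivariant. It remains so with adaptive weights, or with tuning by any invariant criterion.

Let $r(\Theta)$ be the smallest value of $E_\Theta\|\hat\Theta-\Theta\|_F^2$ over all equivariant estimators. Such estimators have constant risk on the orbit of $\Theta$. Hence $r(\Theta)$ is the Bayes risk under the uniform prior on that orbit, whose posterior mean is equivariant. Our object of study is the minimax total regret

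$$
\mathcal R(p,G)=\inf_{\hat\Theta}\ \sup_{\Theta\in[-A,A]^{p\times G}}\Big\{E_\Theta\|\hat\Theta-\Theta\|_F^2-r(\Theta)\Big\},
$$

where the infimum is over all estimators.

No fixed convex penalty comes close to this benchmark. The reason is the Lipschitz obstruction familiar from [19].

**Proposition 1.** *Fix $A>1$. For every proper closed convex function $J$, the minimizer of $\frac12\|Y-B\|_F^2+J(B)$ has worst-case regret at least $c\,pG$.*

### The estimation method

For an exchangeable distribution $\nu$ on $[-A,A]^G$, let $f=\nu*\phi$ be the marginal density. The posterior mean is $\delta_f(y)=y+\nabla\log f(y)$. Let $\mathcal F_A$ be the class of these densities. Let $\mathcal N_A\subset\mathcal F_A$ be a smallest set such that every member of $\mathcal F_A$ is within squared Hellinger distance $1/p$ of a member of $\mathcal N_A$. Define

$$
\hat f=\arg\max_{f\in\mathcal N_A}\sum_{j=1}^p\log f(Y_j),\qquad \hat\theta_j=\delta_{\hat f}(Y_j). \tag{3}
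$$

We also use the oracle risk $r_0(\Theta)\ge r(\Theta)$. It is the smallest risk among equivariant estimators of the form $\hat\theta_j=\delta(Y_j)$. This class contains (2) for every choice of $(\lambda_1,\lambda_2)$.

**Theorem 1.** *For all $p$, $G$, $A$ and $\Theta\in[-A,A]^{p\times G}$, the estimator (3) satisfies*

$$
E\|\hat\Theta-\Theta\|_F^2-r(\Theta)\le \Xi:=\exp\Big\{C\big(A\log^2(2G)+\sqrt{A\log p}\,\big)\Big\}.
$$

*Suppose instead that the errors are jointly Gaussian, each row is $N(0,I_G)$, and the full covariance matrix has largest eigenvalue at most $\rho$. Then $E\|\hat\Theta-\Theta\|_F^2-r_0(\Theta)\le\rho\,\Xi$.*

The bound $\Xi$ is $p^{o(1)}$ whenever $A\log^2(2G)=o(\log p)$. This permits effects of size $\sqrt{\log p}$ together with any polylogarithmic $G$. The second statement allows the estimates for different covariates to be correlated.

### Minimax regret

The next theorem is the main result.

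**Theorem 2.** *Fix $A\ge1$. Let $p\to\infty$ with $1\le G\le p$, and put $G_*=\min(G,\sqrt N)$. Then*

$$
\log\mathcal R(p,G)\asymp\min\Big\{\log p,\ \ G_*\log\frac{eN}{G_*^2}+\Psi(G)\Big\}. \tag{4}
$$

*Moreover:*

*(a) If $G\to\infty$ and $G=o(\sqrt N)$, then $\log\mathcal R\sim G\log(N/G^2)$.*

*(b) If $G/\sqrt N\to\infty$ and $G=o(\log p)$, then*

$$
\log\mathcal R\sim\frac{2\pi}{\sqrt3}\sqrt{\frac{\log p}{\log\log p}} .
$$

*(c) If $\log G\ge(\log p)^{1/3}$, then*

$$
\log\mathcal R\sim\min\Big\{\log p,\ \frac{(\log G)^2}{4\log\log G}\Big\}.
$$

*The upper bounds are attained by (3), or by applying the scalar version of (3) to each row separately.*

The formulas have the following interpretation. The Hermite coefficients of an exchangeable mixture are indexed by integer partitions. With $p$ rows, roughly those partitions of size at most $N$ can be learned. Their number stops growing, on the logarithmic scale, once $G\gg\sqrt N$, and the Hardy–Ramanujan formula gives (b). For much larger $G$, a single row reveals several moments of its own effect distribution. Rows then split into about $e^{\Psi(G)/4}$ distinguishable kinds, and each kind must be learned separately.

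**Corollary 1.** *Fix $A\ge1$ and let $G\le p$. If $\log G/\sqrt{2\log p\log\log p}\to\tau\in[0,\infty]$, then*

$$
\mathcal R(p,G)=p^{\min(\tau^2,1)+o(1)},
$$

*and $\mathcal R(p,G)\ge cp$ eventually if $\tau>1$. In addition,*

$$
\max_{G\le p}\frac{\mathcal R(p,G)}{pG}=\exp\Big\{-(1+o(1))\sqrt{2\log p\log\log p}\Big\}.
$$

Thus the regret per entry tends to zero uniformly in $G\le p$, faster than any power of $1/\log p$. It is largest at an intermediate number of subpopulations.

### Tests of homogeneity and significance

Consider the hypotheses $\theta_{j1}=\dots=\theta_{jG}$ for $1\le j\le p$, with $G\ge2$. Fix $\alpha\in(0,1)$. Let $\mathcal T$ be the class of permutation-symmetric tests $\varphi:\mathbb R^G\to[0,1]$ that reject with probability exactly $\alpha$ at every constant mean vector. It contains the chi-squared test and tests based on the largest contrast. For the significance hypotheses $\theta_j=0$, require size $\alpha$ only at zero.

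Split the rows at random into two halves. Compute $\hat f$ from one half, and test each row of the other half with a maximizer of $\int\varphi\hat f$ over $\mathcal T$. Then exchange the halves. This is a data-driven version of the optimal discovery procedure [20].

**Theorem 3.** *In model (1), for either family of hypotheses, each true null is rejected with probability exactly $\alpha$. For every $\varphi\in\mathcal T$, the expected number of true discoveries is at least that obtained by applying $\varphi$ to every row, minus $\sqrt p\,\Xi$.*

The gain can be large. Take $A=2\sqrt{\log p}$, $G=\lceil\log^3p\rceil$ and the Bonferroni level $\alpha=0.05/p$. Let $p^{0.6}$ rows have one entry equal to $A$, and let all other entries be zero. The chi-squared test has vanishing power, because its noncentrality is $o(\sqrt G)$. The largest-contrast test has power tending to one. By Theorem 3, our procedure also finds almost all these rows, without being told which statistic to use.

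## Implementation

The estimator (3) needs the bound $A$, but no sparsity level, fusion pattern or penalty parameter. The set $\mathcal N_A$ does not depend on the data. Our bounds on its size are superpolynomial, however, and evaluating a symmetrized normal density amounts to computing a permanent. We therefore use (3) to establish what is statistically possible. We make no claim about running time and report no numerical study.

## Conclusion

In model (1), the best symmetric way of pooling subpopulations can be learned at a total cost far below one unit of risk per covariate. For fixed $A$, this remains true up to $G=\exp\{(1-\epsilon)\sqrt{2\log p\log\log p}\}$, for any fixed $\epsilon>0$, and the constant $\sqrt2$ is sharp.

The results have four limitations. They concern Gaussian errors with equal variances, and we have not transferred them to the logistic likelihood of [2]. The benchmark does not exploit similarities between named subpopulations that persist across covariates. Outside the ranges (a)–(c), the logarithm of the regret is determined only up to a constant factor. Finally, a polynomial-time estimator attaining Theorem 2 remains to be found.

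# Supplementary material

## S1. Notation and elementary facts

Put $\Lambda=\log(3pG)+A\ge2$ and $\mathcal E_A=1+\log|\mathcal N_A|$. Let $f_\theta$ be the density of a $N(\theta,I_G)$ vector whose entries are permuted at random. The class $\mathcal F_A$ consists of the mixtures of the $f_\theta$ with $\theta\in[-A,A]^G$.

Let $\mathrm{He}_k$ be the monic Hermite polynomials, so that $\phi(y-t)=\phi(y)\sum_kt^k\mathrm{He}_k(y)/k!$. For $\xi\sim N(0,1)$ we have $E\,\mathrm{He}_k(t+\xi)=t^k$ and

$$
E\,\mathrm{He}_k(t+\xi)^2=k!\sum_{i\le k}\binom ki\frac{t^{2i}}{i!}\le k!\,(5/4)^ke^{4t^2}. \tag{S1}
$$

If a distribution $\pi$ on $[-a,a]$ has mean $\mu$, Jensen's inequality gives $\pi*\phi\ge e^{-a^2/2}\phi(\cdot-\mu)$. As in [17], Parseval's identity then gives

$$
\int\frac{u^2}{\pi*\phi}\le e^{a^2/2}\sum_{k\ge0}\frac1{k!}\Big(\int u(y)\,\mathrm{He}_k(y-\mu)\,dy\Big)^2 \tag{S2}
$$

whenever $\int u^2/\phi(\cdot-\mu)<\infty$.

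For a partition $\lambda$, write $|\lambda|$ for its size, $\ell(\lambda)$ for its number of parts, and $\lambda!=\prod_i\lambda_i!$. Let $\Pi(n,k)$ count partitions of size at most $n$ with at most $k$ parts, and put $\Pi(n)=\Pi(n,n)$. The Hardy–Ramanujan formula implies $\log\Pi(n)\sim\pi\sqrt{2n/3}$. For $1\le k\le\sqrt n$,

$$
k\log(n/k^2)\le\log\Pi(n,k)\le k\log(n/k^2)+Ck. \tag{S3}
$$

Indeed, $\binom{n+k}k\le k!\,\Pi(n,k)\le\binom{n+k^2+k}k$. The first inequality counts ordered vectors. The second follows by adding $(k-1,\dots,1,0)$ to make the entries distinct.

For the correlated case we use Theorem 1 of [21]. If jointly Gaussian blocks $Y_j$ each have covariance $I_G$, and their joint covariance is at most $\rho I$, then for nonnegative functions $h_j$,

$$
E\prod_jh_j(Y_j)^{1/\rho}\le\prod_j\{Eh_j(Y_j)\}^{1/\rho}. \tag{S4}
$$

For independent rows this holds with $\rho=1$.

## S2. From entropy to regret

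Write $d(f,\tilde f)=\int\|\delta_f-\delta_{\tilde f}\|^2f$.

**Lemma 1.** *For $f,\tilde f\in\mathcal F_A$ and $H=H(f,\tilde f)$,*

$$
\mathrm{KL}(f\|\tilde f)\le CG\Lambda^2(H^2+1/p),\qquad d(f,\tilde f)\le CG\Lambda^6(H^2+1/p).
$$

*Proof.* Put $w=\log(f/\tilde f)$. Then $|w(y)|\le2A\|y\|_1+A^2G$. Since $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$,

$$
\mathrm{KL}(f\|\tilde f)\le C\int(1+|w|)\big(\sqrt f-\sqrt{\tilde f}\,\big)^2.
$$

On $\{\|y\|_\infty\le3\Lambda\}$ we have $1+|w|\le CG\Lambda^2$. The complement has probability at most $2Ge^{-2\Lambda^2}\le p^{-2}$ under both densities. Cauchy–Schwarz on the complement completes the first bound.

For the second bound, fix a coordinate $g$. Along this coordinate, $w$ is, up to a constant, a difference of two cumulant generating functions of variables in $[-A,A]$. Hence $|\partial_gw|\le2A$. Cauchy's estimate on a disc of radius $1/(2A)$ gives $|\partial_g^kw|\le3\,k!\,(2A)^k$.

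Let $n=\lceil\Lambda\rceil$ and $h=1/(6\Lambda n)$. Differentiate at $y$ the Lagrange interpolant of $w$ on the nodes $y+ihe_g$, $|i|\le n$. The weight of the central node is zero. The other weights have absolute values

$$
\frac{(n!)^2}{h|i|(n-i)!(n+i)!}\le\frac1h .
$$

The error is at most $3(2A)^{2n+1}(n!)^2h^{2n}\le6Ae^{-2\Lambda}$. Since also $|\partial_gw|\le1/h$,

$$
|\partial_gw(y)|\le h^{-1}\sum_{0<|i|\le n}\min\{1,|w(y+ihe_g)|\}+6Ae^{-2\Lambda}.
$$

If $|y_g|\le3\Lambda$, then $|\partial_g\log f|\le5\Lambda$ between the nodes, so $f(y)\le e\,f(y+ihe_g)$. Also,

$$
\int\min(1,w^2)f\le C\int(1-e^{-w/2})^2f=CH^2 .
$$

The region $|y_g|>3\Lambda$ contributes at most $4A^2p^{-2}$. Thus $\int(\partial_gw)^2f\le Cn^2h^{-2}H^2+C\Lambda^2/p$. Sum over $g$. ∎

For a set $R$ of rows, put $f_R=|R|^{-1}\sum_{j\in R}f_{\theta_j}$, and let $\hat f_R$ maximize their likelihood over $\mathcal N_A$. Write $\bar f=f_{\{1,\dots,p\}}$.

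**Lemma 2.** *Let $R$ be a uniformly random set of $n$ rows. Then $EH^2(\hat f_R,f_R)$, $EH^2(\hat f_R,\bar f)$ and $EH^2(f_R,\bar f)$ are at most $CG\Lambda^2\mathcal E_A/n$. In the correlated case, $EH^2(\hat f,\bar f)\le C\rho G\Lambda^2\mathcal E_A/p$.*

*Proof.* Condition on $R$ and let $\tilde f\in\mathcal N_A$. By (S4), the arithmetic–geometric mean inequality and the symmetry of $\tilde f/f_R$,

$$
E\prod_{j\in R}\Big(\frac{\tilde f}{f_R}(Y_j)\Big)^{1/(2\rho)}\le\Big(\int\sqrt{\tilde ff_R}\Big)^{n/\rho}\le e^{-nH^2(\tilde f,f_R)/(2\rho)} .
$$

Summing over the net and applying Jensen's inequality gives

$$
E\max_{\tilde f\in\mathcal N_A}\Big\{\sum_{j\in R}\log\frac{\tilde f}{f_R}(Y_j)+nH^2(\tilde f,f_R)\Big\}\le2\rho\log|\mathcal N_A| .
$$

The likelihood of $\hat f_R$ is at least that of the net point $f^*$ nearest to $f_R$. Therefore

$$
nEH^2(\hat f_R,f_R)\le2\rho\log|\mathcal N_A|+n\,\mathrm{KL}(f_R\|f^*),
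$$

and the last term is at most $CG\Lambda^2$ by Lemma 1. This gives the first bound and, with $n=p$, the correlated bound.

For the second bound, repeat the argument with $\bar f$ and without conditioning on $R$. Maclaurin's inequality $E\prod_{j\in R}a_j\le(p^{-1}\sum_ja_j)^n$, for $a_j\ge0$, replaces the arithmetic–geometric mean inequality. The triangle inequality gives the third bound. ∎

**Lemma 3.** *The estimator (3) satisfies*

$$
E\|\hat\Theta-\Theta\|_F^2-r_0(\Theta)\le\rho\,(G\Lambda)^C\mathcal E_A .
$$

*For independent errors, $r_0(\Theta)-r(\Theta)\le(G\Lambda)^C\mathcal E_{\sqrt2A}$.*

*Proof.* The risk of an equivariant row rule is $p$ times its Bayes risk under the law of a random row of $\Theta$ with randomly permuted entries. Hence $r_0$ is attained by $\delta_{\bar f}$. For $\tilde f\in\mathcal N_A$, set

$$
U_j=\|\delta_{\tilde f}(Y_j)-\theta_j\|^2-\|\delta_{\bar f}(Y_j)-\theta_j\|^2,\qquad d=d(\bar f,\tilde f).
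$$

Then $|U_j|\le4A^2G$, $\sum_jEU_j=pd$ and $\sum_jEU_j^2\le16A^2Gpd$. Take $t=1/(16A^2G)$. By (S4) and $e^x\le1+x+x^2$ for $|x|\le1$,

$$
E\exp\Big\{\frac t\rho\Big(\sum_jU_j-2pd\Big)\Big\}\le1 .
$$

Maximizing over the net as before shows that

$$
E\|\hat\Theta-\Theta\|_F^2-r_0\le16\rho A^2G\log|\mathcal N_A|+2p\,E\,d(\bar f,\hat f).
$$

Lemmas 1 and 2 give the first claim.

For the second claim, let $\Theta'$ be uniform on the orbit of $\Theta$. Generate $Z$ by adding $N(0,1/2)$ noise to $\Theta'$, and generate $Y$ by adding independent $N(0,1/2)$ noise to $Z$. Given $(\Theta',Y)$, the matrix $Z$ is normal with mean $(\Theta'+Y)/2$ and variance $1/4$ per entry. Consequently,

$$
r_0-r=\sum_jE\|E[\theta_j'|Y]-E[\theta_j'|Y_j]\|^2=4\sum_jE\|E[Z_j|Y]-E[Z_j|Y_j]\|^2 .
$$

Given $Y_j$, the vector $Z_j$ is sub-Gaussian with variance proxy $(A^2G+1)/4\le A^2G/2$. The variational formula for KL divergence therefore gives

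$$
r_0-r\le4A^2G\sum_jI(Z_j;Y\mid Y_j).
$$

Let $\mathrm h$ denote differential entropy, and put $\mathrm{TC}(Z)=\sum_j\mathrm h(Z_j)-\mathrm h(Z)$. By subadditivity of entropy and independence of the added noise,

$$
\sum_jI(Z_j;Y\mid Y_j)\le\sum_j\mathrm h(Z_j|Y_j)-\mathrm h(Z|Y)=\mathrm{TC}(Z)-\mathrm{TC}(Y)\le\mathrm{TC}(Z).
$$

Now $\mathrm{TC}(Z)=\sum_jI(Z_j;Z_1,\dots,Z_{j-1})$. Each term can only increase if $Z_1,\dots,Z_{j-1}$ are replaced by the indices of the rows of $\Theta$ that generated them. The $j$th term then equals $E\,\mathrm{KL}(f_R\|\bar f)$ for a random set $R$ of $p-j+1$ rows. Here the densities are computed for the matrix $\sqrt2\,\Theta$. Lemmas 1 and 2, summed over $j$, give $\mathrm{TC}(Z)\le CG^2\Lambda^5\mathcal E_{\sqrt2A}$. ∎

## S3. Entropy of exchangeable mixtures

**Lemma 4.**

*(i) For all $p,G,A$, we have $\log\mathcal E_A\le C\{A\log^2(2G)+\sqrt{AL}\}$. For fixed $A$ and large $p$, we have $\log\mathcal E_A\le C\{\Psi(G)+\sqrt N\}$.*

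*(ii) Fix $A$ and let $G=o(L)$. Then $\log\mathcal E_A\le(1+o(1))\pi\sqrt{2N/3}$. If $G\le\sqrt N$, then also*

$$
\log\mathcal E_A\le G\log(N/G^2)+C(G+\log L).
$$

*(iii) Fix $A$ and let $G\to\infty$ with $G\le p$. Then $\log\mathcal E_A\le(\frac14+o(1))\Psi(G)+C\sqrt L$.*

*Proof.* We begin with a volume bound. Suppose every $f_\theta$ is within $L^1$ distance $1/(8p)$ of a linear space of dimension $D$. By convexity, so is every member of $\mathcal F_A$. A $1/p$-separated subset of $\mathcal F_A$ then has at most $(7p)^D$ members. Since $H^2$ is at most the $L^1$ distance,

$$
\mathcal E_A\le1+D\log(7p). \tag{S5}
$$

**Proof of (i).** Expand $\phi(y-\theta_g)$ in Hermite functions about the integer $a$ nearest to $\theta_g$. There are at most $4A$ possible centers. The term of order $k$ has $L^1$ norm at most $2^{-k}/\sqrt{k!}$.

Let $K\ge1$ be the least integer with $(K+1)!\ge G^4$. Then $\sum_{k>K}2^{-k}k!^{-1/4}\le1/G$. In particular, the sum of the terms of order at most $K$ has norm at most $1+1/G$.

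Multiply the expansions over $g$, keeping each low-order sum intact. Discard the products whose high orders $k>K$ satisfy $\prod k!>W:=(60p)^4$. The total discarded norm is at most

$$
W^{-1/4}(1+2/G)^G\le1/(8p).
$$

After symmetrization, the remainder lies in a space spanned by functions indexed by multisets of pairs $(a,k)$. The low orders give at most $(G+1)^{4A(K+1)}$ choices. For every $t>0$, the number of choices for the high orders is at most

$$
W^te^{4AS(t)},\qquad S(t)=-\sum_{k\ge2}\log(1-k!^{-t}).
$$

We use $-\sum_{k\ge1}\log(1-e^{-xk})\le\pi^2/(6x)$. Since $\log k!\ge k/3$ for $k\ge2$, we have $S(t)\le C/t$. Taking $t=\sqrt{A/L}$ in (S5) gives the first claim.

For small $t$, the terms with $k\le t^{-1/2}$ contribute $O(t^{-1/2}\log(1/t))$ to $S(t)$. For larger $k$, we have $\log k!\ge ck\log(1/t)$. Thus $S(t)\le C/\{t\log(1/t)\}$. Take $t=(L\log L)^{-1/2}$ and note that $(K+1)\log(G+1)\le C(1+\Psi(G))$. This gives the second claim.

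**Proof of (ii).** Use the norm $\|u\|_*^2=\int u^2/\phi$. The class $\mathcal F_A$ lies in a ball of radius $e^{A^2G/2}$.

Fix a small $\delta>0$. Retain the Hermite terms with multi-index $\gamma$ satisfying $\gamma!\le p^{1+2\delta}$. For a sufficiently small fixed $t>0$ and large $p$, the squared norm of the remainder is at most

$$
\sum_{\gamma!>p^{1+2\delta}}\frac{A^{2|\gamma|}}{\gamma!}\le p^{-(1+2\delta)(1-t)}\Big(\sum_kA^{2k}k!^{-t}\Big)^G\le p^{-1-\delta}.
$$

By symmetry, the retained part lies in a space of dimension

$$
D=\#\{\lambda:\ \ell(\lambda)\le G,\ \lambda!\le p^{1+2\delta}\}.
$$

The volume argument gives a net of radius $4p^{-(1+\delta)/2}$ in $\|\cdot\|_*$, with logarithmic size at most $CDL$.

The ball $\|y\|\le(A+1)\sqrt G+2\sqrt L$ has probability at least $1-p^{-2}$ under every $f\in\mathcal F_A$. On this ball,

$$
\phi/f\le\exp\big(A\sqrt G\|y\|+A^2G/2\big)=p^{o(1)}.
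$$

Hence $H^2(f,\tilde f)\le p^{o(1)}\|f-\tilde f\|_*^2+2p^{-2}$. Our net therefore has squared Hellinger radius at most $1/p$, and $\mathcal E_A\le CDL$.

It remains to bound $D$. Parts of size at most $L^{1/2-\delta}$ give at most $(G+1)^{L^{1/2-\delta}}=e^{o(\sqrt N)}$ choices. Each larger part $k$ has $\log k!\ge k\{(\frac12-\delta)\log L-1\}$. The larger parts thus sum to at most $(1+C\delta)N$. The Hardy–Ramanujan formula, followed by $\delta\downarrow0$, gives the first claim.

If $G\le\sqrt N$, the inequality $\lambda!\ge\{|\lambda|/(eG)\}^{|\lambda|}$ forces $|\lambda|\le CN$. Then (S3) gives the second claim.

**Proof of (iii).** We group rows by their empirical distributions and expand separately within each group. For a distribution $\pi$ on $[-A,A]$, let $u_\pi$ be the density of $\pi*N(0,1/2)$, and let $m_\pi=\pi*\phi$.

*Step 1: cells.* There is a set of at most $\exp\{(\frac14+o(1))\Psi(G)\}$ centers $\pi_c$ such that every $\pi$ satisfies $\chi^2(u_\pi\|u_{\pi_c})\le1/G$ for some center.

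To see this, rescale by $\sqrt2$ and put $a=\sqrt2A$. By (S2), the divergence is at most $e^{a^2/2}\sum_k\Delta_k^2/k!$. Here $\Delta_k$ is the difference of the $k$th moments about the mean of $\pi_c$. Since $|\Delta_k|\le2(2a)^k$, the orders $k>K$ contribute at most $1/(2G)$ for some $K\sim\log G/\log\log G$.

If the raw moments of each order $i\le K$ differ by at most $\epsilon\sqrt{i!}$, then $|\Delta_k|\le\epsilon(1+a)^k\sqrt{k!}$ for $k\le K$. So $\epsilon=C^{-K}G^{-1/2}$ suffices. Choose one center in each nonempty box of raw moments. The logarithm of the number of boxes is at most

$$
\tfrac12\sum_{i\le K}(\log G-\log i!)_++CK^2=\big(\tfrac14+o(1)\big)\Psi(G).
$$

*Step 2: truncation.* Fix a row $\theta$ with empirical distribution $\pi$ and center $\pi_c$. Let $u$ be the symmetrized density of $N(\theta,I/2)$. Put $v=u_\pi^{\otimes G}$ and $w=u_{\pi_c}^{\otimes G}$. Step 1 gives $\int v^2/w\le e$.

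We next bound $\int u^2/v$ by the argument of [18]. Let $u_g$ be the $N(\theta_g,1/2)$ density, and put $M_{gg'}=G^{-1}\int u_gu_{g'}/u_\pi$. This matrix is positive semidefinite and doubly stochastic, so its eigenvalues $\kappa_i$ lie in $[0,1]$. By (S2), its trace is at most $C$.

Let $z$ be a circular complex Gaussian vector with covariance $M$. Wick's formula and the arithmetic–geometric mean inequality give

$$
\int\frac{u^2}v=\frac{G^G}{G!}\operatorname{per}M=\frac{G^G}{G!}E\prod_g|z_g|^2\le\frac{E\|z\|^{2G}}{G!}.
$$

With $s=G/(G+1)$, the last expression is at most

$$
s^{-G}Ee^{s\|z\|^2}=s^{-G}\prod_i(1-s\kappa_i)^{-1}\le e\,(G+1)^{\operatorname{tr}M}\le p^C .
$$

Under $u$, the event $u/v>t$ has probability at most $p^C/t$. By Cauchy–Schwarz, the event $v/w>t$ has probability at most $(ep^C/t)^{1/2}$. Take $t$ to be a sufficiently large fixed power of $p$. Then the symmetric function $\tilde u=u\,1\{u\le t^2w\}$ satisfies

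$$
\|u-\tilde u\|_1\le1/(16p),\qquad \|\tilde u/w\|_{L^2(w)}\le t .
$$

*Step 3: smoothing.* Let $Z\sim u_{\pi_c}$, and let $Y$ be $Z$ plus independent $N(0,1/2)$ noise. The operator $Th=E[h(Z)|Y]$ is a contraction from $L^2(u_{\pi_c})$ to $L^2(m_{\pi_c})$. With $\mu$ the mean of $\pi_c$,

$$
E[\mathrm{He}_k(Y-\mu)|Z]=2^{-k/2}\mathrm{He}_k\big(\sqrt2(Z-\mu)\big).
$$

Apply (S2) to $m_{\pi_c}Th$; its integrability condition follows from Cauchy–Schwarz. By (S1), the $k$th term of the resulting bound on $\|Th\|^2$ is at most $C(5/8)^k\|h\|^2$. The first $k$ terms vanish on a subspace of codimension at most $k$. Hence the singular values $1\ge\sigma_0\ge\sigma_1\ge\cdots$ of $T$ satisfy $\sigma_k\le e^{-k/5}$ for all $k\ge k_0$, where $k_0$ depends only on $A$.

The convolution of $\tilde u$ with $N(0,I/2)$ equals $m_{\pi_c}^{\otimes G}\,T^{\otimes G}(\tilde u/w)$. It is within $1/(16p)$ of $f_\theta$ in $L^1$. Expand it in products of singular functions, and discard the multi-indices $\gamma$ with

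$$
\sum_{g:\gamma_g\ge k_0}\gamma_g>n .
$$

The resulting $L^1$ error is at most $te^{-n/5}$. This is below $1/(16p)$ for $n=\lceil CL\rceil$.

By symmetry, the retained part lies in a space of dimension at most $(G+1)^{k_0}\Pi(n)$ that depends only on the center. Add these spaces over the centers and apply (S5). ∎

## S4. Lower bounds

Let $\pi_0$ be uniform on $[-1,1]$, and put $m_0=\pi_0*\phi$. For $\theta\sim\pi_0$ and $Y\sim N(\theta,1)$, write $T_0q=E[q(\theta)|Y]$. Sup norms of polynomials are taken over $[-1,1]$.

**Lemma 5.** *There are polynomials $\psi_0=1,\psi_1,\psi_2,\dots$ such that the functions $b_k=T_0\psi_k$ are orthonormal in $L^2(m_0)$ and*

$$
\|b_k\|_\infty\le\|\psi_k\|_\infty\le B_k:=C_0^k\sqrt{k!},
$$

*where $C_0\ge1$ is absolute. Moreover, if smooth functions $h,\tilde h$ have mean zero under $m_0^{\otimes n}$ and are bounded by $1/2$, then*

$$
\int\Big\|\nabla\log\frac{1+h}{1+\tilde h}\Big\|^2m_0^{\otimes n}\ge\frac29\int(h-\tilde h)^2m_0^{\otimes n}. \tag{S6}
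$$

*Proof.* Let $q=\sum_{i\le k}q_i\theta^i$ with $k\ge1$. Expansion in Legendre polynomials gives $\sum_i|q_i|\le C^k\|q\|_{L^2(\pi_0)}$. The polynomial $\tilde q=\sum_iq_i\mathrm{He}_i$ satisfies $E[\tilde q(Y)|\theta]=q(\theta)$. By (S1),

$$
\|q\|_{L^2(\pi_0)}^2=\int\tilde q\,(T_0q)\,m_0\le C^k\sqrt{k!}\,\|q\|_{L^2(\pi_0)}\|T_0q\|_{L^2(m_0)} .
$$

Thus $\|q\|_\infty\le C_0^k\sqrt{k!}\,\|T_0q\|_{L^2(m_0)}$. Gram–Schmidt applied to $T_01,T_0\theta,T_0\theta^2,\dots$ gives the first claim.

Poincaré constants are subadditive under convolution and unchanged under products. Hence $m_0^{\otimes n}$ has Poincaré constant at most $2$. The covariance of $\log\{(1+h)/(1+\tilde h)\}$ with $h-\tilde h$ is at least $\frac23\|h-\tilde h\|^2$. By Cauchy–Schwarz, the variance of the logarithm is at least $\frac49\|h-\tilde h\|^2$. This proves (S6). ∎

In both lower bounds we draw $\Theta$ at random. We then bound $E\,r(\Theta)$ by the average risk of a suitable equivariant row rule.

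**Lemma 6.** *Let $\mathcal A$ be a set of $D$ nonempty partitions, each with at most $G$ parts, where $D$ exceeds an absolute constant. Suppose that*

$$
D\,G^{\ell(\lambda)/2}C_0^{|\lambda|}\sqrt{\lambda!}\le\sqrt p\quad\text{for all }\lambda\in\mathcal A. \tag{S7}
$$

*Then $\mathcal R(p,G)\ge cD$.*

*Proof.* Let $O_\lambda$ be the set of distinct rearrangements of $\lambda$, padded with zeros to length $G$. Then $|O_\lambda|\le G^{\ell(\lambda)}$. Define

$$
\psi_\lambda(\theta)=|O_\lambda|^{-1/2}\sum_{\gamma\in O_\lambda}\prod_g\psi_{\gamma_g}(\theta_g),
$$

and define $b_\lambda$ in the same way from the $b_k$. The $b_\lambda$ are orthonormal and have mean zero under $f_0=m_0^{\otimes G}$.

Put $\epsilon=1/(10\sqrt p)$. For $\zeta\in\{\pm1\}^{\mathcal A}$, let

$$
d\nu_\zeta=\Big(1+\epsilon\sum_\lambda\zeta_\lambda\psi_\lambda\Big)d\pi_0^{\otimes G}.
$$

By (S7), this is an exchangeable probability distribution. Its marginal density is $f_\zeta=f_0(1+h_\zeta)$, where $h_\zeta=\epsilon\sum_\lambda\zeta_\lambda b_\lambda$ and $|h_\zeta|\le1/2$.

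Draw the rows independently from $\nu_\zeta$. The Bayes rule $\delta_{f_\zeta}$ is equivariant. Hence the average regret of any estimator is at least

$$
\sum_jE\|\hat\theta_j(Y)-\delta_{f_\zeta}(Y_j)\|^2 .
$$

For each $j$, regard $\hat\theta_j$ as a function of $Y_j$. It is then an estimator of the function $\delta_{f_\zeta}$ based on the other $p-1$ rows. Its loss is at least half the squared $L^2(f_0)$ distance.

The Varshamov–Gilbert bound gives $2^{D/8}$ sign vectors at pairwise Hamming distance at least $D/8$. By (S6), their Bayes rules have pairwise squared distance at least $c\epsilon^2D$ in $L^2(f_0)$. Also,

$$
(p-1)\,\mathrm{KL}(f_\zeta\|f_0)\le p\epsilon^2D=D/100 .
$$

By Fano's inequality, each row contributes at least $c\epsilon^2D$ on average over these sign vectors. Sum over $j$. ∎

**Lemma 7.** *If $p\to\infty$ and $L^{1/5}\le\log G\le L$, then*

$$
\mathcal R(p,G)\ge c\min\big\{p,\ e^{(1/4-o(1))\Psi(G)}\big\}.
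$$

*Proof.* Put $\Delta=L/\sqrt G$. Let $K$ be the largest integer with $2^{K+1}B_K\Delta\le1$, so that $K\sim\log G/\log\log G$. A *label* is a vector $x=(x_2,\dots,x_K)$ with

$$
x_k\in\Delta\mathbb Z\cap[0,\,2^{-k-1}/B_k].
$$

Since $\log L=o(\log G)$, the number $M$ of labels satisfies

$$
\log M\ge\sum_{k=2}^K\big\{\tfrac12\log G-\tfrac12\log k!-C(k+\log L)\big\}=\big(\tfrac14-o(1)\big)\Psi(G).
$$

For a small absolute constant $\eta>0$, define

$$
d\pi_{x,\pm}=\Big(1+\sum_{k=2}^Kx_k\psi_k\pm\eta\psi_1/\sqrt G\Big)d\pi_0 .
$$

The factor in parentheses lies in $[1/2,3/2]$. Give $\min(M-1,p)$ rows distinct nonzero labels and independent uniform signs. Give any remaining rows the label zero and the sign $+$. Within each row, draw the entries independently from the corresponding $\pi_{x,\pm}$.

*An oracle can recover the labels.* The average $G^{-1}\sum_gb_k(Y_{jg})$ has mean $x_k$. Its summands have variance at most $3/2$ and are bounded by $1/\Delta$. By Bernstein's inequality, rounding these averages to $\Delta\mathbb Z$ recovers the label of the row, except with probability at most

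$$
2Ke^{-cG\Delta^2}\le p^{-3}.
$$

For fixed signs, consider the rule that recovers the label and applies the Bayes rule for that label and its sign. If the recovered label is not in use, the rule returns zero. This rule is equivariant. Its total risk exceeds the Bayes risk with known labels and signs by at most $4Gp^{-2}$.

*An estimator must pay for each unknown sign.* Even when the labels are known, the other rows carry no information about the sign of a given row. Let $f_\pm$ be the two marginal densities of such a row, and put $S=\|\delta_{f_+}-\delta_{f_-}\|^2$. The additional Bayes risk from the unknown sign is

$$
\frac12\int\frac{f_+f_-}{f_++f_-}\,S\ \ge\ \frac14\int\min(f_+,f_-)\,S .
$$

Both Bayes rules act coordinatewise. The two prior densities are bounded below and differ uniformly by $O(\eta/\sqrt G)$. So the two posterior means of a coordinate differ uniformly by $O(\eta/\sqrt G)$, and $S\le C\eta^2$.

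Applying (S6) to each coordinate gives $\int Sf_+\ge c\eta^2$. Pinsker's inequality gives $\|f_+-f_-\|_1\le C\eta$. Thus

$$
\int\min(f_+,f_-)\,S\ge c\eta^2-C\eta^3,
$$

which is a positive constant for small $\eta$. Sum over the rows with random signs. ∎

## S5. Proofs of the main results

**Proof of Proposition 1.** Draw the entries of $\Theta$ independently and uniformly from $\{\pm A\}$. The Bayes rule $A\tanh(AY_{jg})$ is equivariant. The average regret is therefore at least

$$
\sum_{j,g}E\{\hat\theta_{jg}-A\tanh(AY_{jg})\}^2 .
$$

A proximal map is 1-Lipschitz, so $\hat\theta_{jg}$ is a 1-Lipschitz function of $Y_{jg}$ given the other entries. The function $A\tanh(Ay)$ has slope $A^2>1$ at zero. It is thus at positive $L^2$ distance from the closed set of 1-Lipschitz functions. ∎

**Proof of Theorem 1.** Combine Lemma 3 with Lemma 4(i). The factor $(G\Lambda)^C$ is absorbed into $\Xi$. ∎

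**Proof of Theorem 2.** *Upper bounds.* For fixed $A$, Lemma 3 gives

$$
\log\mathcal R\le\log(\mathcal E_A+\mathcal E_{\sqrt2A})+C(\log G+\log L). \tag{S8}
$$

Telling the oracle which row of $\Theta$ generated each row of $Y$ can only lower its risk. Estimating each row separately therefore gives $\mathcal R(p,G)\le p\,\mathcal R(G,1)$. Apply (S8) and Lemma 4(ii) to a $G\times1$ matrix. For large $G$, this gives

$$
\mathcal R(p,G)\le p\,(\log G)^C. \tag{S9}
$$

For (4), use (S8) with Lemma 4(ii) when $G\le\sqrt N$. For larger $G$, use (S8) with Lemma 4(i), together with (S9).

Parts (a) and (b) follow from Lemma 4(ii), since $G+\log L$ is negligible in (a) and $\log G+\log L$ is negligible in (b). In (c), we have $\log G+\sqrt L=o(\Psi(G))$, so Lemma 4(iii) and (S9) apply.

*Lower bounds in (4), (a) and (c).* Suppose first that $\log G\le\sqrt L$. Let $\mathcal A$ contain the nonempty partitions of size at most $n=\lfloor N/4\rfloor$ with at most $k=\min(G,\lfloor\sqrt N/3\rfloor)$ parts.

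For these partitions, $\lambda!\le n^n\le p^{1/2}$. Each of $D$, $G^{\ell(\lambda)}$ and $C_0^{|\lambda|}$ is $p^{o(1)}$. So (S7) holds, and Lemma 6 with (S3) gives

$$
\log\mathcal R\ge k\log(n/k^2)-C .
$$

This proves (a). It also gives $\log\mathcal R\ge c\,G_*\log(eN/G_*^2)$ for large $p$.

If $\log G<L^{1/5}$, the term $G_*\log(eN/G_*^2)$ is at least a constant multiple of $\Psi(G)$, so (4) follows. If $\log G\ge L^{1/5}$, Lemma 7 gives

$$
\log\mathcal R\ge(1-o(1))\min\{L,\Psi(G)/4\}.
$$

This proves (c). When $\log G>\sqrt L$, this bound also dominates $\sqrt N$. Taking the larger of the two lower bounds proves (4) in all cases.

*Lower bound in (b).* Fix $\delta>0$ and put $n=\lfloor(1-\delta)N\rfloor$. Choose $\omega\to\infty$ with $\omega\le\log L$ and $\omega\sqrt n\le G$. Let $\mathcal A$ contain the nonempty partitions of size at most $n$ whose largest part and number of parts are both at most $\omega\sqrt n$. Then

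$$
\log\lambda!\le n\log(\omega\sqrt n)\le(1-\delta+o(1))L .
$$

The other factors in (S7) are $p^{o(1)}$, so (S7) holds.

To count $\mathcal A$, start from the diagram of any partition of size at most $n$. Delete the rows longer than $\omega\sqrt n$, and then the columns longer than $\omega\sqrt n$. Each deletion removes at most $\sqrt n/\omega$ rows or columns. What remains is empty or belongs to $\mathcal A$, and the three pieces determine the original partition. Hence

$$
\Pi(n)\le(D+1)\,\Pi\big(n,\lfloor\sqrt n/\omega\rfloor\big)^2 .
$$

The last factor is $e^{o(\sqrt n)}$ by (S3). Thus $\log D\ge(1-o(1))\pi\sqrt{2n/3}$. Apply Lemma 6 and let $\delta\downarrow0$. Finally,

$$
\pi\sqrt{2N/3}=\frac{2\pi}{\sqrt3}\sqrt{L/\log L}. \qquad\blacksquare
$$

**Proof of Corollary 1.** Put $\log G_0=\sqrt{2L\log L}$. If $\log G\sim\tau\log G_0$ with $0<\tau<\infty$, then $\Psi(G)/4\sim\tau^2L$. The exponent follows from Theorem 2(c), which also covers $\tau=\infty$. The case $\tau=0$ follows from (4). Lemma 7 gives $\mathcal R\ge cp$ when $\tau>1$.

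For the maximum, fix $\delta\in(0,1)$. Uniformly over $G\le G_0^{1-\delta}$, the first assertion gives $\mathcal R/(pG)\le p^{(1-\delta)^2-1+o(1)}$. For larger $G$, (S9) gives

$$
\mathcal R/(pG)\le(\log G)^C/G\le G_0^{-(1-\delta)+o(1)} .
$$

At $G=\lceil G_0^{1+\delta}\rceil$, Lemma 7 gives $\mathcal R/(pG)\ge c/G$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 3.** The class $\mathcal T$ is weak-* compact in $L^\infty$. So a maximizer exists for each of the finitely many members of $\mathcal N_A$.

Let $R$ be one half of the rows, and let $\hat\varphi$ be the test built from it. Given $R$ and its data, $\hat\varphi$ is a fixed member of $\mathcal T$, independent of the other rows. This proves the claim about the level.

The conditional expected number of rejections in $R^c$ is $|R^c|\int\hat\varphi f_{R^c}$. For any $\varphi\in\mathcal T$, the choice of $\hat\varphi$ gives

$$
\int\hat\varphi f_{R^c}\ge\int\varphi f_{R^c}-\|\hat f_R-f_{R^c}\|_1\ge\int\varphi f_{R^c}-2H(\hat f_R,f_{R^c}).
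$$

By Lemma 2 and the triangle inequality through $\bar f$, the expected last term is at most $C(G\Lambda^2\mathcal E_A/p)^{1/2}$.

Add the bounds for the two halves and apply Lemma 4(i). The expected number of rejections falls short of that of $\varphi$ by at most $\sqrt p\,\Xi$. Both procedures reject each true null with probability $\alpha$, so the same bound holds for true discoveries. ∎
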